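# Newton-based stochastic extremum seeking with many inputs: a sharp escape threshold and the limit of unbiased Hessian inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton-based stochastic extremum seeking for static quadratic maps. The number of inputs and the perturbation bandwidth grow together, while the spectrum of the Hessian $H$ stays in a fixed positive interval. Let $V$ be the variance of an off-diagonal entry of the filtered Hessian estimate. For a stated class of initial conditions, we find the exact value of $V$ above which the Riccati filter escapes to infinity, and we compute the escape time. Below this value the loop is bounded on finite horizons, but its small-gain convergence rates depend on $H$. We then add one scalar term to the Riccati equation. The corrected equation has no finite escape. For small gain it restores the assigned rate whenever $V\operatorname{tr}H^{-2}<1$, a range at least four times larger. When measurement noise dominates, no estimator using the same perturbation is asymptotically unbiased for $H^{-1}$ with bounded mean square error beyond this range.

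## 1. Introduction

Extremum seeking optimizes a plant by perturbing its inputs and demodulating its output (Krstic & Wang, 2000). Newton-based schemes aim at a convergence rate that is set by the designer and not by the unknown Hessian (Moase, Manzie, & Brear, 2010). Ghaffari, Krstic, and Nešić (2012) inverted the Hessian estimate with a Riccati filter. Liu and Krstic (2014) drove this structure with stochastic perturbations, which require no frequency assignment and so suit problems with many inputs.

Their result rests on stochastic averaging (Liu & Krstic, 2010), in which the correlation time $\varepsilon$ of the perturbation tends to zero for a fixed map. It does not say how small $\varepsilon$ must be, and Liu and Krstic report that their simulations deteriorate as the condition number grows. The question is therefore when Hessian independence is actually available.

Later Newton-based designs are also analyzed by averaging in a fixed dimension (Labar, Garone, Kinnaert, & Ebenbauer, 2019; Karimi et al., 2026). In stochastic approximation, Spall (2000, 2009) forces the Hessian estimate to be definite and reduces its variance. Ji, Li, and Song (2026) give a formal treatment of the noise in zeroth-order Newton methods. To our knowledge, no sharp threshold is known for the Riccati filter.

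In this paper we answer the question for quadratic maps with $n\to\infty$ inputs, under Assumption 2.1 below. The answer involves an explicit noise variance $V$ and two numbers,

$$\rho_1=V\Lambda(H),\qquad \rho_2=V\operatorname{tr}H^{-2},\qquad\text{where}\quad \Lambda(H)=\min_{0<\omega<\lambda_{\min}(H)}\frac{\operatorname{tr}(H-\omega I)^{-1}}{\omega}. \tag{1}$$

They always satisfy $\rho_1\ge4\rho_2$, and the ratio can be arbitrarily large.

* The Liu–Krstic algorithm escapes in finite time if $\rho_1>1$. If $\rho_1<1$ it is bounded on finite horizons, but for small gain it follows an average system that depends on $H$ (Theorem 3.1).
* A model-free correction gives the assigned small-gain rate whenever $\rho_2<1$, even when the Hessian estimate is indefinite (Theorem 4.1).
* When measurement noise dominates, $\rho_2=1$ is the limit for all asymptotically unbiased estimators of $H^{-1}$ that use this perturbation. Below it, the corrected inverse has the least possible local worst-case error (Theorem 5.1).

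The equation describing a matrix plus Wigner noise is due to Pastur (1972). For its edges and outliers see Biane (1997) and Capitaine et al. (2011). We use the matrix concentration theory of Bandeira, Boedihardjo, and van Handel (2023) and Brailovskaya and van Handel (2024). Our correction is an analogue of the reaction term of Thouless, Anderson, and Palmer (1977). Related corrections of inversion bias are known for sample covariances and sketches (Girko, 1995; Dereziński et al., 2021). The lower bound is in the spirit of Bhattacharyya (1946).

Section 2 recalls the algorithm and Section 3 analyzes it. Section 4 presents the corrected algorithm, Section 5 the lower bound, and Section 6 examples. The appendices contain the averaging estimates.

## 2. Multi-parameter Newton algorithm for static maps

Consider the map

$$y=f^*+\tfrac12(\theta-\theta^*)^TH(\theta-\theta^*)+\sigma\dot B,\qquad \theta\in\mathbb R^n, \tag{2}$$

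where $H>0$, $\sigma\ge0$, and $B$ is a standard Wiener process. We treat minimization; maximization follows by a change of sign.

Let $\eta_i$ be stationary Ornstein–Uhlenbeck (OU) processes, $\varepsilon\,d\eta_i=-\eta_i\,dt+\sqrt\varepsilon\,q\,dB_i$, independent of each other and of $B$. Define

$$s_i=\frac{\sin\eta_i}{(E\sin^2\eta_i)^{1/2}},\qquad N_{ij}=s_is_j\ \ (i\ne j),\qquad N_{ii}=\frac{2(s_i^2-1)}{\operatorname{Var}(s_i^2)}.$$

The full scheme of Liu and Krstic (2014, Section 4), with equal parameters in all channels, is

$$\theta=\hat\theta+as,\qquad \dot{\hat\theta}=-k\Gamma\hat G,\qquad \dot\zeta=h_2(y-\zeta), \tag{3}$$

$$\dot{\hat G}=-h_1\hat G+h_1a^{-1}s\,(y-\zeta),\qquad \dot{\hat H}=-h_1\hat H+h_1a^{-2}N\,(y-\zeta), \tag{4}$$

$$\dot\Gamma=h_0\Gamma-h_0\Gamma\hat H\Gamma. \tag{5}$$

Let $R_1(u)$ and $R_2(u)$ be the autocovariances of $s_i$ and $s_i^2$ at lag $\varepsilon u$. They are positive, depend only on $q$, and are $O(e^{-|u|})$. Define the noise intensity

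$$J=\frac{\sigma^2}{a^4}+\varepsilon\Big(\tau_1\sum_{i\ne j}H_{ij}^2+\tau_2\sum_iH_{ii}^2\Big),\qquad \tau_1=\int_0^\infty R_1^4,\quad \tau_2=\frac12\int_0^\infty R_1^2R_2. \tag{6}$$

Let $\varphi$ be the impulse response of two first-order low-pass filters in series, with rates $h_0$ and $h_1$. Put

$$V(t)=J\int_0^t\varphi^2,\qquad V=V(\infty)=\frac J{T_f},\qquad T_f=\frac2{h_0}+\frac2{h_1}. \tag{7}$$

Write $\tilde\theta=\hat\theta-\theta^*$ and $\bar f=f^*+\frac12a^2\operatorname{tr}H$. We consider a sequence of problems indexed by $n$ and make the following assumption.

**Assumption 2.1.** The positive parameters $a,q,k,h_0,h_1,h_2$ do not depend on $n$. For some positive constants $\lambda_-,\lambda_+,c_0$:

1. $\lambda_-I\le H\le H_0\le\lambda_+I$, where $H_0$ is the initial Hessian estimate.
2. $c_0\le nJ\le1/c_0$ and $\varepsilon\ge n^{-1/c_0}$.
3. The initial state is deterministic, with $\hat H(0)=\Gamma(0)^{-1}=H_0$, $\hat G(0)=0$, $|\tilde\theta(0)|\le n^{1/5}$ and $|\zeta(0)-\bar f|\le\lambda_+n^{2/5}$.

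Condition 2 selects the scale on which $\rho_1$ and $\rho_2$ are of order one. It implies $\varepsilon=O(n^{-2})$. Both $H_0=H$ and $H_0=\lambda_+I$ are allowed.

Fix any $\gamma\in(0,1/5)$ and set $r=|\tilde\theta(0)|+n^\gamma$. The constants $c,C>0$ do not depend on $n$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, and we abbreviate $D-\omega I$ to $D-\omega$. "With high probability" (w.h.p.) means with probability tending to one. In the proofs we rescale $\theta$ and $y$ so that $a=1$.

## 3. Stability analysis of the Newton algorithm

Fix a horizon $T$. The analysis has five steps.

**Step 1. Find the open-loop system.** While $\Gamma$ exists, it is positive definite and $X=\Gamma^{-1}$ satisfies

$$\dot X=h_0(\hat H-X). \tag{8}$$

Put $Y=\frac12(s^THs-\operatorname{tr}H)$, so that $E[NY]=H$. Let $\hat H^0$ and $X^0$ solve (4) and (8) with $y-\zeta$ replaced by $Y+\sigma\dot B$. For a deterministic weight $\psi$, define

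$$W(\psi)=\int_0^T\psi(u)\big[(NY-H)\,du+\sigma N\,dB\big]. \tag{9}$$

Then

$$X^0(t)=D_t+W(\varphi(t-\cdot)),\qquad D_t=H+\Big(1-\int_0^t\varphi\Big)(H_0-H). \tag{10}$$

The matrix $D_t$ decreases to $H$ exponentially fast. Classical averaging discards $W$. Here its entries are of order $n^{-1/2}$, but its norm is of order one.

**Step 2. Find the smallest eigenvalue.** For a symmetric $D$ and $v\ge0$, define

$$F_{D,v}(\omega)=\omega-v\operatorname{tr}(D-\omega)^{-1},\qquad \ell(D,v)=\sup_{\omega<\lambda_{\min}(D)}F_{D,v}(\omega). \tag{11}$$

The function $F_{D,v}$ is concave, with slope at most one. We call a bounded sequence $\omega$ *regular* for $(D,v)$ if

$$\lambda_{\min}(D)-\omega\ge c,\qquad v\operatorname{tr}(D-\omega)^{-2}\le1-c.$$

The number $\ell(D,v)$ is nondecreasing and 1-Lipschitz in $D$. For bounded $D$ and $v'\le v\le C/n$,

$$cn(v-v')\le\ell(D,v')-\ell(D,v)\le2\sqrt{n(v-v')}. \tag{12}$$

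For the left inequality, use the maximizer for $v$, which lies within $\sqrt{nv}$ of $\lambda_{\min}(D)$. For the right one, lower a near-maximizer for $v'$ by $\sqrt{n(v-v')}$. If $D>0$, then $\ell(D,v)$ has the sign of $1-v\Lambda(D)$.

Let $\ell(t)=\ell(D_t,V(t))$. Apply Theorem A.1(i) on a time grid whose mesh is a small power of $1/n$, so that the increments of $\hat H^0$ between grid points are $o_P(1)$ uniformly. This gives $\sup_{t\le T}\|\hat H^0\|\le C$ w.h.p. Hence $X^0$ is Lipschitz, and the same theorem gives

$$\sup_{t\le T}\big|\lambda_{\min}(X^0(t))-\ell(t)\big|=o_P(1). \tag{13}$$

**Step 3. Close the loop.** The next lemma is proved in Appendix B. Its proof does not use (5).

**Lemma 3.1.** *Fix $C_0$. The following holds w.h.p. If $\tau\le T$, the solution exists on $[0,\tau)$, and $\|\Gamma(t)\|\le C_0/(\tau-t)$ there, then uniformly on $[0,\tau)$*

$$\|\hat H-\hat H^0\|\le n^{-1/15},\qquad |\hat G|=O(r),\qquad \hat G(t)=h_1\int_0^te^{-h_1(t-u)}H\tilde\theta\,du+o(r). \tag{14}$$

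From now on, let $\tau$ be the least of $T$, the escape time of the solution, and the first time at which $\|\hat H-\hat H^0\|=n^{-1/20}$. On $[0,\tau)$, both $X-X^0$ and $\dot X-\dot X^0$ are $o(1)$. Thus

$$\lambda(t):=\lambda_{\min}(X(t))=\ell(t)+o_P(1).$$

**Step 4. Examine escape.** Suppose first that $\limsup\rho_1<1$. By (12), $\ell(t)\ge\ell(H,V)\ge c$. Hence w.h.p. $cI\le\Gamma\le CI$ on $[0,\tau)$, with constants independent of $T$ and $k$. By Lemma 3.1, all states are bounded and the level $n^{-1/20}$ is not reached. Therefore $\tau=T$.

Suppose now that $\liminf\rho_1>1$. Then $\ell(t)$ has a unique zero $t_*$, which is bounded in $n$. Take $T>1+\sup_nt_*$, and fix $t_0>0$ such that $\ell(t_0)\ge\lambda_-/2$. We must exclude the possibility that feedback through a large $\Gamma$ keeps $\lambda$ away from zero.

Since $\varphi(0)=0$, the matrix $X^0-\delta\dot X^0$ is again of the form $D+W(\psi)$. Its mean is $D_t-\delta\dot D_t\ge D_t$, and its variance parameter is

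$$J\int_0^t(\varphi-\delta\dot\varphi)^2=V(t)-\delta J\varphi(t)^2+O(\delta^2J).$$

Fix a small $\delta>0$. By (12) and Theorem A.1(i), applied on a grid as before, w.h.p.

$$\lambda_{\min}(X-\delta\dot X)\ge\ell(t)+c\delta\qquad\text{on }[t_0,\tau).$$

Let $x$ be a unit eigenvector of $X(t)$ for $\lambda(t)$. For almost every $t\in[t_0,\tau)$,

$$\delta\dot\lambda=\delta\,x^T\dot Xx\le\lambda-\lambda_{\min}(X-\delta\dot X)\le-c\delta/2.$$

Since $\lambda>0$ before $\tau$, it follows that $\lambda(t)\ge c(\tau-t)$ on $[0,\tau)$. Lemma 3.1 therefore applies, and the level $n^{-1/20}$ is not reached.

Also $\tau<T$, because $\ell(T)\le-c$. So $\tau$ is the escape time. By (14), all states would stay bounded if $\Gamma$ did, and hence $\lambda(\tau-)=0$. Thus $\ell(\tau)=o_P(1)$, and (12) gives $\tau=t_*+o_P(1)$.

**Step 5. Find the average system.** We argue under hypotheses that will also hold in Section 4. Suppose that w.h.p. $\tau=T$ and $cI\le\Gamma\le CI$. Suppose also that, uniformly on $[0,T]$,

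$$\Gamma(t)=(X^0(t)-z(t))^{-1}+o_P(1),\qquad z(t)=F_{H,V}(\omega)+O(e^{-ct}), \tag{15}$$

where $z(t)$ is deterministic and $\omega\ge0$ is regular for $(H,V)$. The constants in this step do not depend on $T$ or $k$.

For (5) with $\limsup\rho_1<1$, these hypotheses hold with $z=0$ and $\omega=\omega_*$, the smallest root of

$$\omega_*=V\operatorname{tr}(H-\omega_*)^{-1}. \tag{16}$$

This root is regular because $F_{H,V}$ is concave, has slope at most one, and has maximum at least $c$.

Put $P=(H-\omega)^{-1}$. We first show that $\Gamma-P$ decorrelates in time. Let $u'=u+L$ with $L\ge1$, and define

$$G'=\Big(H+W\big(\varphi(u'-\cdot)\mathbf 1_{[u+1,u']}\big)-F_{H,V(L-1)}(\omega)\Big)^{-1}.$$

By Theorem A.1 and (15), $\|\Gamma(u')-G'\|\le Ce^{-cL}+o_P(1)$. Up to a coupling error that tends to zero, $G'$ is independent of $X^0(u)$. Apply Theorem A.1(ii) to $G'$ conditionally on $X^0(u)$. For deterministic unit vectors $x,x'$, this gives

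$$\big|x^T(\Gamma(u)-P)(\Gamma(u')-P)x'\big|\le Ce^{-c|u-u'|}+o_P(1). \tag{17}$$

For $L<1$ the bound is immediate.

Define

$$\bar\theta(t)=e^{-ktPH}\tilde\theta(0),\qquad S(t)=k\int_0^t(\Gamma-P)H\bar\theta\,du.$$

The matrix $PH$ is symmetric and $PH\ge I$, so $|\bar\theta(t)|\le re^{-kt}$. Expand $|S(t)|^2$ as a double integral, and use (17) and bounded convergence. This gives $|S(t)|^2\le Ckr^2+o_P(r^2)$. The bound is uniform on $[0,T]$, since $S/r$ is Lipschitz.

The error $e=\tilde\theta-\bar\theta+S$ satisfies $e(0)=0$ and

$$\dot e=-k\Gamma He+k\Gamma HS-k\Gamma(\hat G-H\tilde\theta).$$

The homogeneous part contracts $e^THe$ at a rate of at least $ck$. Integration by parts in (14) gives

$$|\hat G-H\tilde\theta|\le Cre^{-h_1t}+Ck\sup|\tilde\theta|+o(r).$$

Hence, for $k\le1$, $\sup|e|\le C\sqrt k\,r+Ck\sup|e|+o_P(r)$. For all sufficiently small $k$ we obtain, w.h.p.,

$$\sup_{t\le T}\big|\tilde\theta(t)-e^{-ktPH}\tilde\theta(0)\big|\le C\sqrt k\,r. \tag{18}$$

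We have proved the following result.

**Theorem 3.1.** *Consider the map (2) under the algorithm (3)–(5) and Assumption 2.1.*

*(i) If $\liminf\rho_1>1$, then w.h.p. $\|\Gamma\|$ escapes to infinity in finite time. The escape time is $t_*+o_P(1)$, where $V(t_*)\Lambda(D_{t_*})=1$.*

*(ii) If $\limsup\rho_1<1$, there exist $C,k_0>0$, independent of $k$ and $T$, with the following property. For each $T$, w.h.p. the solution exists on $[0,T]$ and $C^{-1}I\le\Gamma\le CI$. If $k\le k_0$, then w.h.p.*

$$\sup_{t\le T}\Big|\tilde\theta(t)-\exp\big(-kt(H-\omega_*)^{-1}H\big)\tilde\theta(0)\Big|\le C\sqrt k\,\big(|\tilde\theta(0)|+n^\gamma\big).$$

**Remark 3.1.** Part (i) holds even if $\sigma=0$ and the algorithm starts at the optimum with the exact Hessian. In part (ii), an eigenvalue $\lambda_i$ of $H$ gives the average rate $k\lambda_i/(\lambda_i-\omega_*)$ instead of $k$. For fixed $n$ and $\sigma=0$, both $\rho_1$ and $\omega_*$ vanish as $\varepsilon\to0$, in agreement with Liu and Krstic (2014).

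**Remark 3.2.** We have

$$\max\Big\{4\operatorname{tr}H^{-2},\ \frac{\operatorname{tr}H^{-1}}{\lambda_{\min}(H)}\Big\}\le\Lambda(H)\le\frac{4\operatorname{tr}H^{-1}}{\lambda_{\min}(H)}.$$

The first lower bound uses $\omega(\lambda-\omega)\le\lambda^2/4$, and the upper bound uses $\omega=\lambda_{\min}(H)/2$. So for $\sigma=0$, the filter memory $T_f$ must span a number of correlation times of order $\operatorname{tr}H^2\operatorname{tr}H^{-1}/\lambda_{\min}(H)$. The Hessian dependence that averaging removes from the rate reappears in the required bandwidth.

## 4. Corrected Newton algorithm

### 4.1. Algorithm design

Equation (16) shows that the noise lowers the effective curvature by about $V\operatorname{tr}\Gamma$. We add this amount back.

To measure $V$, generate one more perturbation $s_0$, an independent copy of $s_1$, and do not apply it to the plant. Filter the corresponding row of the Hessian estimate:

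$$\dot{\hat w}=-h_1\hat w+h_1a^{-2}s_0s\,(y-\zeta),\qquad \dot w=h_0(\hat w-w),\qquad \hat w(0)=w(0)=0. \tag{19}$$

Put $\hat V=|w|^2/n+n^{-2}$ and $\hat V_1=w^T\hat w/n+n^{-2}$. Replace (5) by

$$\dot\Gamma=h_0\Gamma-h_0\Gamma(\hat H+\mu I)\Gamma,\qquad \mu=\frac{2\hat V_1\operatorname{tr}\Gamma-\hat V\operatorname{tr}(\Gamma\hat H\Gamma)}{1+\hat V\operatorname{tr}\Gamma^2}. \tag{20}$$

This design inverts no matrix, has no new gain, and uses neither $H$ nor $\sigma$.

### 4.2. Stability analysis

Let $p=\hat V\operatorname{tr}\Gamma$. Since $\dot{\hat V}=2h_0(\hat V_1-\hat V)$, equation (20) gives

$$\dot p=h_0\big(2\hat V_1\operatorname{tr}\Gamma-p-\hat V\operatorname{tr}(\Gamma\hat H\Gamma)-\mu\hat V\operatorname{tr}\Gamma^2\big)=h_0(\mu-p).$$

Hence $X=\Gamma^{-1}-pI$ satisfies the linear equation (8), and

$$\Gamma=(X+p)^{-1},\qquad p-\hat V\operatorname{tr}(X+p)^{-1}=0. \tag{21}$$

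Take any symmetric $X$ and any $\hat V>0$. On $p>-\lambda_{\min}(X)$, the left side of the second equation increases from $-\infty$ to $\infty$ with slope at least one. So (21) has exactly one positive definite solution $\Gamma=\Phi(X,\hat V)$, and $\Phi$ is smooth. Since $X$ and $w$ obey linear equations, $\Gamma$ cannot escape while the inputs $\hat H$ and $\hat w$ remain bounded.

Now suppose that $\limsup\rho_2<1$. Regard $\hat H$ and $\hat w$ as blocks of the Hessian estimate for $n+1$ inputs with Hessian $\operatorname{diag}(0,H)$. The appendices apply to this enlarged estimate, because they do not use invertibility of the Hessian. Define $\tau$ as in Step 3, using the enlarged matrix.

Let $W$ be the noise term in the enlarged version of (10), and let $e_0$ be the dummy coordinate vector. Apply Theorem A.1 with $D=0$. It shows that $W$ is bounded and that its spectral measure at $e_0$ approaches the semicircle law of variance $nV(t)$. Also $W_{00}=o_P(1)$, by the variance bound in (A.1). Hence $|We_0|^2-W_{00}^2=nV(t)+o_P(1)$. Using Lipschitz continuity in $t$, we get, uniformly on $[0,\tau)$,

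$$n\hat V=nV(t)+o_P(1),\qquad X=X^0+o(1).$$

Since $D_t\ge H$ and $V(t)\le V$, the point $\omega=0$ is regular for $(D_t,V(t))$. Put

$$\bar p(t)=V(t)\operatorname{tr}D_t^{-1}=-F_{D_t,V(t)}(0).$$

By Theorem A.1(ii), w.h.p. $X^0+\bar p\ge cI$, and $\operatorname{tr}(X^0+\bar p)^{-1}=\operatorname{tr}D_t^{-1}+o_P(n)$. Thus $\bar p$ solves the scalar equation in (21) up to $o_P(1)$. The slope bound gives $p=\bar p+o_P(1)$, and so

$$\Gamma=(X^0+\bar p)^{-1}+o_P(1).$$

In particular $cI\le\Gamma\le CI$, and Lemma 3.1 gives $\tau=T$. Step 5 now applies with $z=-\bar p$ and $\omega=0$, for which $PH=I$. Together with Theorem A.1(ii), this proves the following.

**Theorem 4.1.** *(i) For every $n$, every $\Gamma(0)>0$, and all continuous inputs $\hat H=\hat H^T$ and $\hat w$, the solution of (20) exists and is positive definite for all $t\ge0$.*

*(ii) Consider the map (2) under the algorithm (3), (4), (19), (20) and Assumption 2.1, and let $\limsup\rho_2<1$. There exist $C,k_0>0$, independent of $k$ and $T$, with the following property. For each $T$, w.h.p. the solution exists on $[0,T]$ and $C^{-1}I\le\Gamma\le CI$. For each $t$ and all deterministic unit vectors $x,x'$,*

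$$x^T\Gamma(t)x'=x^TD_t^{-1}x'+o_P(1), \tag{22}$$

$$\frac1n\|\Gamma(t)-D_t^{-1}\|_F^2=\frac{\operatorname{tr}D_t^{-2}}n\cdot\frac{V(t)\operatorname{tr}D_t^{-2}}{1-V(t)\operatorname{tr}D_t^{-2}}+o_P(1). \tag{23}$$

*If $k\le k_0$, then w.h.p.*

$$\sup_{t\le T}\big|\tilde\theta(t)-e^{-kt}\tilde\theta(0)\big|\le C\sqrt k\,\big(|\tilde\theta(0)|+n^\gamma\big).$$

**Remark 4.1.** By (23), $\Gamma$ does not converge to $H^{-1}$. It is only unbiased in the sense of (22), and Step 5 shows that this suffices under slow adaptation.

## 5. Limit of unbiased Hessian inversion

We now ask whether some other inverter could pass $\rho_2=1$. Hold $\hat\theta=\theta^*$ and record $(s,y)$ on $[0,T]$ for a map (2) with unknown Hessian $H'$. An *estimator* $\hat\Gamma$ is any matrix-valued function of this record. It may use all data of the problem except $H'$. Write $|A|_2^2=\|A\|_F^2/n$.

**Assumption 5.1.** The constants $a,q,T$ are fixed, and $n^{-C}\le\varepsilon\le n^{-2-c}$. The reference Hessian satisfies $\lambda_-I\le H\le\lambda_+I$ and $n^{-1}\operatorname{tr}H^{-2}\to m$. The noise satisfies $n\sigma^2/(a^4T)\to\beta\in(0,\infty)$.

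Under this assumption, measurement noise dominates in (6), and $\rho=\beta m$ is the limit of $\rho_2$ for $T_f=T$. Fix $\delta\in(0,\lambda_-)$ and let $\mathcal B=\{H'=H'^T:\|H'-H\|\le\delta\}$.

**Theorem 5.1.** *Under Assumption 5.1, suppose that $\sup_{\mathcal B}|E_{H'}\hat\Gamma-H'^{-1}|_2\to0$. Then*

$$\liminf_{n\to\infty}\ \sup_{H'\in\mathcal B}E_{H'}|\hat\Gamma-H'^{-1}|_2^2\ \ge\ \begin{cases}m\rho/(1-\rho),&\rho<1,\\ \infty,&\rho\ge1.\end{cases} \tag{24}$$

**Proof.** Pass to a subsequence along which the left side has a finite limit $Q$; if there is none, we are done. Uniformly on $\mathcal B$,

$$E_{H'}|\hat\Gamma|_2^2\le Q+|H'^{-1}|_2^2+o(1). \tag{25}$$

Set $\hat\Gamma=0$ whenever $|\hat\Gamma|_2>n$. This preserves (25) and changes the bias by $O(1/n)$. Events whose probability is smaller than every power of $1/n$ can now be ignored.

*Reduction to a Gaussian observation.* Let $Z$ be symmetric, with zero diagonal and independent $\mathcal N(0,1/n)$ entries above the diagonal. Draw $H'=H+\alpha Z$, where $\alpha\in(0,\delta/3)$ is small. The event $\|Z\|>3$ has exponentially small probability. Put

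$$U=(H+\alpha Z)^{-1}\mathbf 1_{\{\|Z\|\le3\}}.$$

Given $s$, the record is a linear Gaussian observation of $(H'_{ij})_{i<j}$. Its information matrix is $\sigma^{-2}\int_0^T\xi\xi^Tdt$, where $\xi=(s_is_j)_{i<j}$. We have $E\xi\xi^T=I$ and $|\xi|^2\le Cn^2$. By the blocking of Appendix A and the matrix Bernstein inequality, the information matrix is at most $(n/\beta_n)I$, for some $\beta_n\to\beta$.

The record can therefore be simulated from $H'+\sqrt{\beta_n}Z^\circ$ by adding independent noise, where $Z^\circ$ is an independent copy of $Z$. Let $\Psi$ be the conditional mean of $\hat\Gamma$ given this observation. Then

$$E\big|E[\Psi\mid Z]-U\big|_2^2\to0,\qquad E|\Psi|_2^2\le Q+E|U|_2^2+o(1). \tag{26}$$

Let $u_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $U$. The normalized observation has squared correlation $\alpha^2/(\alpha^2+\beta_n)$ with $Z$. By Mehler's formula, conditioning on $Z$ multiplies the degree-$j$ component of $\Psi$ by the $j$th power of the correlation. So for each fixed $L$,

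$$E|\Psi|_2^2\ge\sum_{j=0}^L\Big(\frac{\alpha^2+\beta}{\alpha^2}\Big)^ju_j-o(1). \tag{27}$$

*Computation of $u_j$.* Let $\omega$ be the smallest root of $\omega=\alpha^2n^{-1}\operatorname{tr}(H-\omega)^{-1}$. Then $0<\omega\le C\alpha^2$. Along a further subsequence, $n^{-1}\operatorname{tr}(H-\omega)^{-2}\to m_\alpha=m+O(\alpha^2)$.

For $\chi\in(0,1)$, write $Z=\sqrt\chi Z'+\sqrt{1-\chi}Z''$ with independent copies $Z',Z''$. Put $D'=H+\alpha\sqrt\chi Z'$ and $\omega'=(1-\chi)\omega$. For small $\alpha$, all points used below are regular. Since $F_{H,\chi\alpha^2/n}(\omega)=\omega'$, Theorem A.1(ii) gives

$$\frac{\operatorname{tr}(D'-\omega')^{-1}}n=\frac\omega{\alpha^2}+o_P(1),\qquad \frac{\operatorname{tr}(D'-\omega')^{-2}}n=\frac{m_\alpha}{1-\chi\alpha^2m_\alpha}+o_P(1).$$

The first relation says that $F_{D',(1-\chi)\alpha^2/n}(\omega')=o_P(1)$. Applying the theorem again, conditionally on $Z'$, gives $E[U\mid Z']=(D'-\omega')^{-1}+o_P(1)$. Since $U$ is bounded,

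$$\sum_j\chi^ju_j=E\big|E[U\mid Z']\big|_2^2\longrightarrow\frac{m_\alpha}{1-\chi\alpha^2m_\alpha}.$$

The $u_j$ are nonnegative with bounded sum, so the coefficients converge: $u_j\to\alpha^{2j}m_\alpha^{j+1}$.

Insert this into (27), and use (26) with $E|U|_2^2=m+O(\alpha)+o(1)$. Letting $\alpha\to0$ and then $L\to\infty$ gives $Q\ge m\sum_{j\ge1}\rho^j$, which is (24). ∎

**Remark 5.1.** For $\rho<1$ the bound is attained as $\delta\to0$. Let $\bar X$ be the average of $a^{-2}N(y-\bar y)$ over the record, where $\bar y$ is the average output. By (B.1) and (B.2), $\bar X=H'+W(1/T)+o_P(1)$. Take $\hat\Gamma=\Phi(\bar X,\sigma^2/(a^4T))$, and set it to zero if its norm exceeds a large constant. The argument of Section 4.2 shows that this estimator is asymptotically unbiased, with error $m\rho/(1-\rho)$ at $H$. The same value is the steady-state limit of (23) for $T_f=T$.

**Remark 5.2.** Theorem 5.1 concerns the given perturbation and needs measurement noise. For $\sigma=0$, least squares identifies a quadratic map exactly, so the thresholds of Sections 3 and 4 are then properties of the demodulator (4).

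## 6. Examples

The following values are computed from (1), (6) and (7).

*Isotropic Hessian.* For $H=I$ and $\sigma=0$, we have $\rho_2=\tau_2\varepsilon n^2/T_f$ and $\rho_1=4\rho_2$. For $1/4<\rho_2<1$, the filtered Hessian estimate becomes indefinite and the filter (5) escapes. The filter (20) still gives the assigned small-gain rate.

*Two groups of curvatures.* Let half of the eigenvalues of $H$ equal $1$ and half equal $\kappa\ge1$, and let $\sigma=0$. Then $2n\le\Lambda(H)\le4n$. For both filters, the threshold value of $T_f/\varepsilon$ is of order $n^2\kappa^2$, so it grows as the square of the condition number.

*One flat direction.* Let $H=\operatorname{diag}(1/\kappa,1,\dots,1)$ with fixed $\kappa\ge2$. As $n\to\infty$,

$$\rho_1\sim nV\frac{\kappa^2}{\kappa-1},\qquad \rho_2\sim nV.$$

The noise variance tolerated by (5) falls like $1/\kappa$. The range covered by Theorem 4.1 does not depend on $\kappa$.

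## 7. Conclusions

For quadratic maps with many inputs, under Assumption 2.1, Newton-based stochastic extremum seeking escapes in finite time above $V\Lambda(H)=1$. Below this threshold its small-gain rates depend on the Hessian. A scalar correction restores the assigned rate up to $V\operatorname{tr}H^{-2}=1$. When measurement noise dominates, this is the limit of unbiased inversion with the given perturbation. The results are asymptotic in $n$ and hold on finite horizons. Non-quadratic maps, dynamic plants, and condition numbers that grow with $n$ remain open.

## Appendix A. Stochastic averaging for large matrices

Of the standing assumptions, this appendix uses only $\|H\|\le C$, $\sigma^2\le C/n$ and $n^{-C}\le\varepsilon\le Cn^{-2}$.

A probability is *negligible* if it is smaller than every power of $1/n$. We write $A\prec A'$ if, for every $\nu>0$, the event $A>n^\nu A'$ has negligible probability.

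*Blocking.* The absolute regularity coefficient of the vector OU process at lag $\varepsilon u$ is at most $Cne^{-u}$. Consider time intervals separated by gaps of length at least $\varepsilon\log^2n$. By the coupling lemma of Berbee (1979), the paths on these intervals can be replaced by independent copies, outside an event of negligible probability.

*Cited inequality.* We use the sharp matrix concentration theorem of Brailovskaya and van Handel (2024), combined with the formula of Lehner (1999) for the edge of the free model. Let $W=\sum_jZ_j$ be a sum of independent centered symmetric $n\times n$ matrices with $\|Z_j\|\le R$. Put

$$\varsigma^2=\|EW^2\|,\qquad \upsilon^2=\sup_{\|A\|_F=1}E|\operatorname{tr}AW|^2.$$

Let $D=D^T$ and $M>0$ be deterministic, and let $x\ge0$. With probability at least $1-2ne^{-x}$,

$$\lambda_{\min}(D+W)\ge\lambda_{\min}\big(D-M^{-1}-E[WMW]\big)-C\Delta, \tag{A.0}$$

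where $C$ is universal and $\Delta=(\upsilon\varsigma)^{1/2}(\log n)^{3/4}+\upsilon x^{1/2}+R^{1/3}\varsigma^{2/3}x^{2/3}+Rx$.

**Theorem A.1.** *Let $D$ be deterministic, symmetric and bounded. Let $W=W(\psi)$ and $v=J\int\psi^2$, where $\psi$ has bounded supremum and total variation. Alternatively, let $W=\sqrt{nv}\,Z$, with $Z$ as in Section 5 and $v\le C/n$.*

*(i) We have $\lambda_{\min}(D+W)=\ell(D,v)+o_P(1)$. For each $\delta>0$, the events $\lambda_{\min}(D+W)<\ell(D,v)-\delta$ and $\|W\|>2\sqrt{nv}+\delta$ have negligible probability.*

*(ii) Let $\omega$ be regular for $(D,v)$, and put $G=(D+W-F_{D,v}(\omega))^{-1}$ and $P=(D-\omega)^{-1}$. Then w.h.p. $0<G\le CI$. For deterministic unit vectors $x,x'$,*

$$x^TGx'=x^TPx'+o_P(1),\qquad \operatorname{tr}G=\operatorname{tr}P+o_P(n),\qquad \operatorname{tr}G^2=\frac{\operatorname{tr}P^2}{1-v\operatorname{tr}P^2}+o_P(n).$$

The data may depend on $n$, so these statements are uniform over data that obey the same bounds.

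**Proof.** *Step 1. Reduce to independent summands.* Cut $[0,T]$ into intervals whose lengths $d_j$ alternate between $\varepsilon\log^6n$ and $\varepsilon\log^2n$. Let $Z_j$ be the contribution of the $j$th interval to (9). We claim that there are numbers $0\le v_j\le Cd_j/n$ such that, for all matrices $A$,

$$\|Z_j\|\prec n^{-1/2},\qquad E|\operatorname{tr}AZ_j|^2\le\frac{Cd_j}n\|A\|_F^2,\qquad \big\|E[Z_jAZ_j]-v_j(\operatorname{tr}A)I\big\|\le d_jn^{-1/3}\|A\|. \tag{A.1}$$

The coordinates of $s$ are independent, bounded and centered. By the Hanson–Wright inequality, $Y/\sqrt n$ and $\operatorname{tr}(AN)/\|A\|_F$ have bounded moments of every order. Also $\|N\|_F\le Cn$. With the Burkholder inequality, this gives $\|Z_j\|\prec d_jn^{3/2}+\sigma n\sqrt{d_j}$, which is the first claim.

The vector OU process has spectral gap $1/\varepsilon$. Hence $\operatorname{Var}\int\psi\,g(\eta)\le2\varepsilon\operatorname{Var}(g)\int\psi^2$ for every square integrable $g$. Taking $g=\operatorname{tr}(AN)Y$, and using the Itô isometry for the noise term, gives the second claim.

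For the third claim, let primes denote values at a second time. Put $R_1=E[s_1s_1']$ and

$$R_Y=E[YY']=\tfrac12R_1^2\sum_{i\ne j}H_{ij}^2+\tfrac14R_2\sum_iH_{ii}^2.$$

Let $\|A\|\le1$, and let $x_1,x_2$ be unit vectors. The matrix $N-ss^T$ is diagonal and bounded. The variable $s^TAs'$ has mean $R_1\operatorname{tr}A$ and variance $O(n)$. Therefore

$$E\big[YY'\,x_1^TNAN'x_2\big]=R_1(\operatorname{tr}A)\,x_1^T(R_1R_YI+K)x_2+O(n^{3/2}),$$

where $K_{ij}=\operatorname{Cov}(YY',s_is_j')$.

Deleting coordinate $i$ changes $Y$ by a variable with bounded moments, so $|K_{ii}|\le C\sqrt n$. For $i\ne j$, use the invariance of each coordinate process under a change of sign. The only terms of $YY'$ that contribute have coefficient $H_{il}H_{lj}$ with $l\notin\{i,j\}$, or $H_{ij}H_{ll}$ with $l\in\{i,j\}$. The expectation multiplying $H_{il}H_{lj}$ does not depend on $l$. Hence

$$|K_{ij}|\le C\big(|(H^2)_{ij}|+|H_{ij}|\big).$$

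The off-diagonal part of $K$ thus has Frobenius norm $O(\sqrt n)$, and so $\|K\|\le C\sqrt n$. We conclude that

$$E[YY'NAN']=R_1^2R_Y(\operatorname{tr}A)I+O(n^{3/2}).$$

In the same way, $E[NAN]=(\operatorname{tr}A)I+O(\sqrt n)$. Integration over the $j$th interval gives the third claim, with error $O(d_j^2n^{3/2}+d_j\sigma^2\sqrt n)$ and

$$v_j=\iint\psi(t)\psi(u)\,(R_1^2R_Y)\Big(\frac{t-u}\varepsilon\Big)\,dt\,du+\sigma^2\int\psi^2.$$

The kernel decays exponentially and $\psi$ has bounded variation. So by (6), the sum of $v_j$ over the long intervals is $v+o(1/n)$.

Apply blocking separately to the long and to the short intervals. Truncate and recenter so that $\|Z_j\|\le n^{-1/3}$. This changes the moments in (A.1) by less than any power of $1/n$. The short intervals have $\sum\|EZ_j^2\|\le C\log^{-4}n$. By the matrix Bernstein inequality (Tropp, 2012), their sum exceeds any fixed $\delta$ in norm with negligible probability.

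We may therefore assume that $W$ is a sum of independent terms satisfying (A.1), with $\|Z_j\|\le n^{-1/3}$. In the Gaussian case the same form is obtained by writing $W$ as a sum of $n$ independent, identically distributed Gaussian matrices, with $d_j=1/n$.

*Step 2. Bound the spectrum from below.* Apply (A.0) with $M=(D-\omega)^{-1}$ and $x=\log^2n$, where $\omega\le\lambda_{\min}(D)-\delta$. By (A.1), its right side is $F_{D,v}(\omega)-o(1)$. Since $F_{D,v}'\le1$, the restriction on $\omega$ costs at most $\delta$ in the supremum (11). This proves the lower bound in (i). The norm bound follows by taking $D=0$ and both signs of $W$.

*Step 3. Find the resolvent.* Fix $z$ with $\operatorname{Im}z>0$. Let $G(z)=(D+W-z)^{-1}$, and let $G_j$ be the same resolvent with $Z_j$ removed. Then

$$G(z)=G_j-G_jZ_jG_j+G_jZ_jG(z)Z_jG_j.$$

By (A.1), $\|EZ_j^2\|\le Cd_j$. The Efron–Stein inequality gives

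$$\operatorname{Var}\big(x^TG(z)x'\big)\le C\sum_jd_j\big(n^{-1}+n^{-2/3}\big)=o(1).$$

So $n^{-1}\operatorname{tr}G(z)$ also concentrates.

Multiply the expansion by $Z_j$ and take expectations. Since $\|G(z)-G_j\|\le Cn^{-1/3}$, we get

$$E[Z_jG(z)]=-v_jE\big[(\operatorname{tr}G(z))\,G(z)\big]+O(d_jn^{-1/3}).$$

Sum over $j$ and use $(D+W-z)G(z)=I$. This gives

$$EG(z)=\big(D-z-vE\operatorname{tr}G(z)\big)^{-1}+o(1). \tag{A.2}$$

*Step 4. Pass to the real axis.* It suffices to prove the remaining claims along a subsequence of any given subsequence. By polarization we may take $x'=x$.

Assume that $nv\to\beta$ and $\lambda_{\min}(D)\to\lambda_1$. Assume also that the empirical spectral measure of $D$ converges to $\pi$, that its spectral measure at $x$ converges, and that $n^{-1}E\operatorname{tr}G(z)\to g(z)$. Put

$$\Omega(z)=z+\beta g(z),\qquad F(\omega)=\omega-\beta\int\frac{\pi(d\lambda)}{\lambda-\omega}.$$

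The bound $F_{D,v}'\le1$ implies that $\ell(D,v)\to\ell_\infty:=\sup_{\omega<\lambda_1}F(\omega)$.

By Step 3, three spectral measures of $D+W$ converge in probability to deterministic limits: the empirical one, the one at $x$, and the one at a lowest eigenvector of $D$. By (A.2), the last limit has Stieltjes transform $1/(\lambda_1-\Omega(z))$, and $F(\Omega(z))=z$.

Suppose that these limits are supported in $[b,\infty)$. Their transforms then extend analytically to real $z<b$ and are positive there. Hence

$$\Omega(z)<\lambda_1,\qquad F(\Omega(z))=z,\qquad \Omega'(z)\ge1\qquad(z<b). \tag{A.3}$$

In particular $b\le\ell_\infty$. If $\lambda_{\min}(D+W)\ge\ell_\infty+\delta$ held with probability bounded away from zero, we could take $b=\ell_\infty+\delta$, a contradiction. This completes (i).

By Step 2, (A.3) holds with $b=\ell_\infty$. So $\Omega$ is the inverse of the increasing branch of the concave function $F$. A regular $\omega$ lies on this branch and satisfies $F_{D,v}(\omega)\le\ell(D,v)-c$. The point $z=F_{D,v}(\omega)$ is therefore w.h.p. separated from the spectrum of $D+W$.

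We may thus integrate $(\lambda-z)^{-1}$ and $(\lambda-z)^{-2}$ against the converging spectral measures. Since $\Omega'=1/F'(\Omega)$, this gives (ii). ∎

## Appendix B. Proof of Lemma 3.1

We first bound some open-loop integrals. Uniformly in $t\le T$,

$$\Big|\int_0^ts\Big|+\Big\|\int_0^tN\Big\|+\Big\|\int_0^t(ss^T-I)\Big\|+\sup_{|x|=1}\Big\|\int_0^tN\,(s^Tx)\Big\|\prec n^{-1/2}, \tag{B.1}$$

$$\Big|\int_0^t(Y\,du+\sigma\,dB)\Big|\prec n^{-1/2},\qquad \Big|\int_0^ts\,(Y\,du+\sigma\,dB)\Big|\prec1. \tag{B.2}$$

To prove these bounds, use blocks of length $\varepsilon\log^2n$, and treat even and odd blocks separately.

For unit vectors $x_1,x_2,x_3$, the variable $\xi=(x_1^TNx_2)(s^Tx_3)$ is centered and has bounded moments. Moreover $|\xi|\le C\sqrt n\,|x_1^TNx_2|$, and $x_1^TNx_2$ is subexponential. Hence $Ee^{\vartheta\xi}\le e^{C\vartheta^2}$ for $|\vartheta|\le c/\sqrt n$. By Jensen's inequality, the same holds for a block average of $\xi$.

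A sum of $L$ independent block averages therefore exceeds $C'(\sqrt{Ln}+n^{3/2})$ in absolute value with probability at most $e^{-C''n}$, where $C''$ grows with $C'$. Take a union bound over $1/8$-nets of the three unit spheres and over the block endpoints. This bounds the last term of (B.1) by

$$C\log^2n\,\big(\sqrt{\varepsilon n}+\varepsilon n^{3/2}\big)\prec n^{-1/2}.$$

An incomplete block obeys the same bound. The other terms of (B.1) are treated in the same way. For (B.2), apply the Rosenthal and Burkholder inequalities to each coordinate, noting that $EY=0$ and $E[sY]=0$.

The rest of the proof is pathwise. Put $\Theta(t)=r+\int_0^t|\dot{\tilde\theta}|$. Split $\zeta-\bar f=\zeta_1+\zeta_2$. Here $\zeta_1$ starts at zero and is driven by $Y+\sigma\dot B+s^TH\tilde\theta$, while $\zeta_2$ is driven by $\frac12\tilde\theta^TH\tilde\theta$. Then

$$y-\zeta=Y+\sigma\dot B+s^TH\tilde\theta+b-\zeta_1,\qquad b=\tfrac12\tilde\theta^TH\tilde\theta-\zeta_2.$$

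The supremum and total variation of $b$ on $[0,t]$ are at most $C(\Theta^2+n^{2/5})$. Integration by parts with (B.1) and (B.2) gives $|\zeta_1|\prec n^{-1/2}\Theta$.

Substitute this decomposition into (4). Integrate the terms containing $\tilde\theta$ and $b$ by parts, using (B.1). The terms containing $\zeta_1$ are at most $C\sup|\zeta_1|$, because $\|\int_0^Tss^T\|\le C$ and $N-ss^T$ is bounded. As long as $\Theta\le r\log^2n$, we obtain

$$\|\hat H-\hat H^0\|\prec n^{-1/10},\qquad \Big|\hat G(t)-h_1\int_0^te^{-h_1(t-u)}H\tilde\theta\,du\Big|\prec1. \tag{B.3}$$

Let $\bar G(t)=\sup_{u\le t}|\hat G(u)|$. By (B.3) and the hypothesis on $\Gamma$,

$$\bar G(t)\le r+C\int_0^t\Theta,\qquad \Theta(t)\le r+kC_0\bar G(t)\log\frac\tau{\tau-t}.$$

The logarithm is integrable, so Gronwall's inequality gives

$$\bar G\le Cr,\qquad \Theta\le Cr\Big(1+\log\frac\tau{\tau-t}\Big).$$

For $t\le\tau-n^{-10}$, this yields $\Theta\le Cr\log n$. So the condition $\Theta\le r\log^2n$ persists up to that time.

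On the remaining interval, as long as $\bar G\le2Cr$, the feedback part $y-\zeta-Y-\sigma\dot B$ is at most $Cn\big(1+\log^2(\tau/(\tau-t))\big)$ in absolute value. Since $|s|+\|N\|\le Cn$, its contribution to $\hat G$ and $\hat H$ over this interval is $o(1/n)$. Hence the bound on $\bar G$ and the estimates (B.3) persist up to $\tau$. Since $r\ge n^\gamma$, they imply (14). ∎
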